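# An elementary proof of the second order necessary condition for parabolic control problems with control and final state constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Silva's second order necessary condition for the optimal control of a semilinear parabolic equation, with the control confined between two bounded functions and finitely many integral constraints on the final state. The data have locally Lipschitz second derivatives, and the nonlinearity satisfies a one-sided growth condition. At a weak local solution satisfying Robinson's constraint qualification, every critical direction admits a Lagrange multiplier whose quadratic form is non-negative in that direction. We obtain the multiplier as a limit of normalized residuals of finite dimensional least squares problems. Beyond textbook facts on parabolic equations, the tools are Taylor's formula and compactness in finite dimension. The proof covers the whole critical cone, not only the strictly critical directions of the original statement.

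**Keywords.** Optimal control, semilinear parabolic equations, final state constraints, Robinson constraint qualification, second order necessary conditions, penalization.

**MSC.** 49K20, 49K27, 35Q93.

## 1 Introduction

Second order necessary conditions for problems with bounds on the control and finitely many state constraints were first available under regularity assumptions that force the Lagrange multiplier to be unique (see [3, 4]). In finite dimension Robinson's constraint qualification is enough, provided that the multiplier may depend on the critical direction. For semilinear parabolic equations, Silva [13, Theorem 5.2] proved a result of this kind for *strictly* critical directions, namely those vanishing wherever a control bound is active. The case of general critical directions was left open there.

The proof in [13] first passes to a dense set of directions by Dmitruk's lemma [7]. It then builds feasible parabolic arcs by metric regularity, which shows that an auxiliary conic program has non-negative value. Finally, it computes the dual of this program and rules out a duality gap. The argument also relies on the first order theory and on a second order expansion of the state.

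The closest later work that we know is due to Wachsmuth [15, Theorem 4.2]. He reaches the whole critical cone in an abstract setting by combining his theory of $n$-polyhedric sets [14] with [2, Proposition 3.53], which again rests on metric regularity and duality. His data are twice differentiable in the norm in which the critical cone is defined. This fails in general for the problem of [13], where the expansions hold in $L^\infty$ and the critical directions lie in $L^2$. Other routes to direction-dependent multipliers use separation together with Brouwer's theorem [1, 6], or inverse mapping theorems [8].

In this article we prove the theorem of [13], under its assumptions and on the whole critical cone, without any of these tools (Theorem 5.1). Let $\bar u$ be the solution and $v$ a critical direction. We minimize a sum of squared violations over a polytope of size $k^{-3}$ placed near $\bar u+k^{-2}v$. On such a small set the problem is affine up to an error of order $k^{-6}$. The *first* order condition at the minimizer therefore gives a Lagrangian that is bounded below by $-Ck^{-6}$ on the whole polytope. This error is smaller than the second order term at $\bar u$, which has size $k^{-4}$. Expanding at $\bar u$, we read complementarity, stationarity and the second order condition from one inequality. No feasible arc has to be constructed, and the existence of multipliers is part of the conclusion.

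Several ingredients are borrowed. Obtaining multipliers from a quadratic penalty on a compact set is the method of McShane [11], and shifting the cost so that the residual cannot vanish is a device of Clarke [5]. That smooth problems behave like convex ones on small sets is the theme of Polyak [12]. Lemma 4.2 is a form of the $n$-polyhedricity of boxes, due to Wachsmuth [14, Example 4.21], for which we give a direct proof. The adjoint identity of Section 3 is standard, and quadratic growth is handled as in [13]. Our contribution is the displaced polytope, which makes the first order penalty argument deliver the second order condition. We are not aware of an earlier use of it.

Section 2 sets up the problem, and Section 3 proves the one expansion that we need. Section 4 contains two short lemmas on multipliers and critical directions. The theorem is stated and proved in Section 5.

## 2 Preliminaries

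Let $T>0$, let $\Omega\subseteq\mathbb R^d$ be bounded, open and smooth, and put $Q=\,]0,T[\times\Omega$ and $\Sigma=\,]0,T[\times\partial\Omega$. Equations are understood in the weak sense in
$$W(0,T)=L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;H^{-1}(\Omega))\subseteq C([0,T];L^2(\Omega)).$$
For $s\in\{2,\infty\}$ we write $\|\cdot\|_s$ for the norm of $L^s(Q)$, and $[z]_s:=\sup_{t\in[0,T]}\|z(t)\|_{L^s(\Omega)}$.

We use the following classical facts (see [10, Chapter III]). If $c\in L^\infty(Q)$, $f\in L^2(Q)$ and $z_0\in L^2(\Omega)$, the problem
$$\partial_tz-\Delta z+cz=f\ \text{ in }Q,\qquad z=0\ \text{ on }\Sigma,\qquad z(0)=z_0$$
has a unique solution in $W(0,T)$. By the energy estimate and the maximum principle,
$$[z]_s\le C\big(\|z_0\|_{L^s(\Omega)}+\|f\|_s\big),\qquad s\in\{2,\infty\},\tag{2.1}$$
where $C$ depends only on $T$ and on a bound for $\|c\|_\infty$.

The state equation, for a control $u\in L^\infty(Q)$, is
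$$\partial_ty-\Delta y+\varphi(t,x,y,u)=0\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0.\tag{2.2}$$
The remaining data are a real function $\ell(t,x,y,u)$ and functions $\Phi(x,y)$, $\Phi_E(x,y)$, $\Phi_I(x,y)$ with values in $\mathbb R$, $\mathbb R^{n_E}$, $\mathbb R^{n_I}$. The following assumptions hold throughout.

**(H1)** We have $y_0\in L^\infty(\Omega)$. For each $R>0$ there is $\gamma>0$ such that $\varphi(t,x,y,u)\,y\ge-\gamma(1+y^2)$ for a.a. $(t,x)$, all $y\in\mathbb R$ and all $|u|\le R$.

**(H2)** The functions $\varphi,\ell,\Phi,\Phi_E,\Phi_I$ are measurable, and of class $C^2$ in $(y,u)$. On bounded sets of $(y,u)$, and uniformly for a.a. $(t,x)$, they are bounded together with their first and second derivatives, and the second derivatives are Lipschitz.

These conditions follow from those of [13, Section 2], where $y_0$ is more regular. The next lemma is well known (see [9]). We include the proof because we need the uniform bound.

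**Lemma 2.1.** *For each $R>0$ there is $M>0$ such that, whenever $\|u\|_\infty\le R$, equation (2.2) has a unique bounded solution $y[u]$, and $[y[u]]_\infty\le M$.*

*Proof.* Let $\rho(t)=(1+\|y_0\|_{L^\infty(\Omega)})e^{2\gamma t}$ and $M=\rho(T)$, and let $\pi$ be the projection of $\mathbb R$ onto $[-M,M]$. With $\varphi(t,x,\pi(y),u)$ in place of $\varphi$, the nonlinearity is bounded and globally Lipschitz, so Picard iteration gives a solution $y$. Where $y>\rho$ we have $1\le\pi(y)\le y$, and (H1) gives $-\varphi(t,x,\pi(y),u)\le2\gamma y$. Testing the equation with $w=(y-\rho)^+$ yields
$$\tfrac12\tfrac{d}{dt}\|w\|_{L^2(\Omega)}^2\le2\gamma\|w\|^2_{L^2(\Omega)},\qquad w(0)=0.$$
Hence $y\le\rho$, and likewise $y\ge-\rho$. Thus $\pi(y)=y$ and $y$ solves (2.2). The difference of two bounded solutions solves a linear equation with a bounded coefficient and zero data, so it vanishes. $\square$

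Put $n=n_E+n_I$ and define
$$J(u):=\int_Q\ell(t,x,y[u],u)+\int_\Omega\Phi(x,y[u](T)),\qquad G(u)=(G_E(u),G_I(u)):=\int_\Omega(\Phi_E,\Phi_I)(x,y[u](T)).$$
Given $a\le b$ in $L^\infty(Q)$, set
$$\mathcal K_1:=\{u\in L^\infty(Q)\,;\ a\le u\le b\text{ a.e.}\},\qquad\mathcal K_2:=\{0\}^{n_E}\times\mathbb R_-^{n_I},\qquad\mathcal K:=\mathcal K_1\cap G^{-1}(\mathcal K_2).$$
The optimal control problem is
$$\inf J(u)\quad\text{subject to}\quad u\in\mathcal K.\tag{P}$$

**Definition 2.2.** A control $\bar u\in\mathcal K$ is a *weak local solution* of (P) if, for some $\alpha\ge0$ and $\varepsilon>0$,
$$J(u)\ge J(\bar u)+\tfrac\alpha2\|u-\bar u\|_2^2\qquad\text{for all }u\in\mathcal K\text{ with }\|u-\bar u\|_\infty\le\varepsilon.\tag{2.3}$$
When $\alpha>0$ we speak of *quadratic growth*.

## 3 Second order expansion of the cost and the constraints

Write $F:=(J,G):L^\infty(Q)\to\mathbb R^{1+n}$. For $\mu=(\lambda_0,\lambda)=(\lambda_0,\lambda_E,\lambda_I)\in\mathbb R^{1+n}$, set
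$$H(t,x,y,p,u):=\lambda_0\ell(t,x,y,u)-p\,\varphi(t,x,y,u),\qquad\Psi:=\lambda_0\Phi+\lambda_E\cdot\Phi_E+\lambda_I\cdot\Phi_I.$$
Fix $u\in L^\infty(Q)$ and let $y=y[u]$. Derivatives of $\varphi$, $H$ and $\Psi$ are evaluated at $(y,u)$, $(y,p,u)$ and $y(T)$, respectively. The adjoint state $p$, and the linearized state $z$ in a direction $v\in L^2(Q)$, vanish on $\Sigma$ and solve
$$-\partial_tp-\Delta p=H_y,\quad p(T)=\Psi_y;\qquad\qquad\partial_tz-\Delta z+\varphi_yz+\varphi_uv=0,\quad z(0)=0.$$
By (2.1), $p$ is bounded and $[z]_2\le C\|v\|_2$. Hence
$$Q_1[u,\mu]v:=\int_QH_uv,\qquad Q_2[u,\mu](v):=\int_QH_{(y,u)^2}(z,v)^2+\int_\Omega\Psi_{yy}\,z(T)^2$$
are a continuous linear form and a continuous quadratic form on $L^2(Q)$. Since $p$, $H$ and $\Psi$ are linear in $\mu$, we can write
$$Q_1[u,\mu]v=\mu\cdot A_uv,\qquad Q_2[u,\mu](v)=\mu\cdot B_u(v),$$
where $A_u$ and $B_u$ take values in $\mathbb R^{1+n}$. We abbreviate $Q_2[u,(1,\lambda)]$ to $Q_2[u,\lambda]$. This is the quadratic form of [13, (3.17)].

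**Proposition 3.1.** *For each $R>0$ there is $C>0$ such that, if $\|u\|_\infty\le R$ and $\|u+h\|_\infty\le R$, then*
$$|F(u+h)-F(u)-A_uh-\tfrac12B_u(h)|\le C\|h\|_\infty\|h\|_2^2,\tag{3.1}$$
$$|F(u+h)-F(u)-A_uh|\le C\|h\|_2^2.\tag{3.2}$$

*Proof.* Fix $\mu$ with $|\mu|=1$. By Lemma 2.1 and (2.1), the states and $p$ are bounded in terms of $R$, so the constants below do not depend on $u$, $h$ or $\mu$. Let $\eta=y[u+h]-y$, and let $z$ be the linearized state in the direction $h$. Denote by $\delta$ the increment of a function from $(y,u)$ to $(y+\eta,u+h)$, with $p$ held fixed.

We have $\partial_t\eta-\Delta\eta+\delta\varphi=0$, and $\delta\varphi=c_1\eta+c_2h$ with $c_1,c_2$ bounded. Moreover, $\eta-z$ solves the linear equation with coefficient $\varphi_y$ and right hand side $\varphi_y\eta+\varphi_uh-\delta\varphi=O(\eta^2+h^2)$. Thus (2.1) gives
$$[\eta]_s+[z]_s\le C\|h\|_s\quad(s=2,\infty),\qquad[\eta-z]_2\le C\|h\|_\infty\|h\|_2.\tag{3.3}$$

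Testing the equation of $\eta$ with $p$ and integrating by parts, we get
$$\int_Qp\,\delta\varphi=-\int_QH_y\eta-\int_\Omega\Psi_y\,\eta(T).$$
Since $\lambda_0\,\delta\ell=\delta H+p\,\delta\varphi$, it follows that
$$\mu\cdot\big(F(u+h)-F(u)\big)=\int_Q(\delta H-H_y\eta)+\int_\Omega\big(\delta\Psi-\Psi_y\,\eta(T)\big).$$
By Taylor's formula and (H2), the right hand side equals
$$\int_QH_uh+\frac12\int_QH_{(y,u)^2}(\eta,h)^2+\frac12\int_\Omega\Psi_{yy}\,\eta(T)^2+O\Big(\int_Q(|\eta|^3+|h|^3)+\int_\Omega|\eta(T)|^3\Big).$$
By (3.3), the remainder is $O(\|h\|_\infty\|h\|_2^2)$, and so is the error made on replacing $\eta$ by $z$ in the quadratic terms. As $\mu$ is arbitrary, (3.1) follows. Finally, (3.2) holds because $|B_u(h)|\le C\|h\|_2^2$ and $\|h\|_\infty\le2R$. $\square$

In particular, $F$ is Fréchet differentiable on $L^\infty(Q)$, and $A_u=(DJ(u),DG(u))$ is its derivative, extended by continuity to $L^2(Q)$.

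## 4 Multipliers and critical directions

Fix $\bar u\in\mathcal K$ and write $A=A_{\bar u}$, $B=B_{\bar u}$. We call $\mu=(\lambda_0,\lambda)$ a *generalized multiplier* if
$$\lambda_0\ge0,\qquad\lambda_I\ge0,\qquad\lambda\cdot G(\bar u)=0,\qquad\mu\cdot Aw\ge0\ \text{ for all }w\in\mathcal K_1-\bar u.\tag{4.1}$$
The set $\Lambda_L(\bar u)$ of *Lagrange multipliers* consists of those $\lambda$ for which $(1,\lambda)$ satisfies (4.1). Robinson's constraint qualification reads
$$0\in\operatorname{int}\{G(\bar u)+DG(\bar u)(\mathcal K_1-\bar u)-\mathcal K_2\}.\tag{RCQ}$$

**Lemma 4.1.** *Under (RCQ) there is $C>0$ such that every generalized multiplier satisfies $|\lambda|\le C\lambda_0$. In particular, $\Lambda_L(\bar u)$ is compact.*

*Proof.* Suppose that the set in (RCQ) contains the closed ball of radius $\sigma>0$ about $0$. If $\lambda\ne0$, write $-\sigma\lambda/|\lambda|=G(\bar u)+DG(\bar u)w-\zeta$ with $w\in\mathcal K_1-\bar u$ and $\zeta\in\mathcal K_2$. Taking the scalar product with $\lambda$ and using (4.1), we obtain $\sigma|\lambda|\le\lambda_0DJ(\bar u)w$. This proves the estimate, because $\mathcal K_1$ is bounded. The set $\Lambda_L(\bar u)$ is therefore bounded, and it is clearly closed. $\square$

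The *critical cone* $\mathcal C(\bar u)$ is the set of $v\in L^2(Q)$ such that
$$v\ge0\ \text{ a.e. on }\{\bar u=a\},\qquad v\le0\ \text{ a.e. on }\{\bar u=b\},\tag{4.2}$$
$$DJ(\bar u)v\le0,\qquad DG_E(\bar u)v=0,\qquad DG_I^j(\bar u)v\le0\ \text{ whenever }G_I^j(\bar u)=0.\tag{4.3}$$

In [13], a critical direction is an $L^2$-limit $v=\lim_{\tau\downarrow0}(u_\tau-\bar u)/\tau$, with $u_\tau\in\mathcal K$, such that $DJ(\bar u)v=0$. Such a limit satisfies (4.2). It also satisfies (4.3), because (3.2) gives $(G(u_\tau)-G(\bar u))/\tau\to DG(\bar u)v$. Hence $\mathcal C(\bar u)$ contains the critical cone of [13], and with it the strict critical cone $C^S_{\mathcal K}(\bar u)$ considered there.

The next lemma truncates a direction without changing its image under $A$.

**Lemma 4.2.** *Let $v\in L^2(Q)$ satisfy (4.2). There is a sequence $v_k\to v$ in $L^2(Q)$ such that, for all large $k$,*
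$$Av_k=Av\qquad\text{and}\qquad\bar u+v_k/k\in\mathcal K_1.$$

*Proof.* The sets $E_k=\{a\le\bar u+2v/k\le b\}$ increase, and by (4.2) they cover $Q$ up to a null set. Thus $q_k:=v\mathbf 1_{E_k}\to v$ in $L^2(Q)$. The vectors $Aq_k$ span a subspace of $\mathbb R^{1+n}$, which is already spanned by $Aq_1,\dots,Aq_m$ for some $m$. This subspace is closed, so it contains $Av$. Since $Av-Aq_k\to0$, taking coordinates in a basis chosen among $Aq_1,\dots,Aq_m$ gives
$$Av-Aq_k=\sum_{i=1}^mc_{k,i}Aq_i\qquad\text{with }c_{k,i}\to0\text{ as }k\to\infty.$$
Put $v_k=q_k+\sum_ic_{k,i}q_i$. Then $Av_k=Av$ and $v_k\to v$. For $k\ge m$ we have $v_k=\theta_kq_k$, where $\theta_k=1+\sum_ic_{k,i}\mathbf 1_{E_i}$ takes values in $[0,2]$ once $k$ is large. Then $\bar u+v_k/k$ lies pointwise between $\bar u$ and $\bar u+2q_k/k$, both of which belong to $\mathcal K_1$. $\square$

## 5 Second order necessary conditions

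Restricted to $v\in C^S_{\mathcal K}(\bar u)$, the following result gives both assertions of [13, Theorem 5.2].

**Theorem 5.1.** *Assume (H1) and (H2), and let $\bar u$ be a weak local solution of (P) at which (RCQ) holds. Then $\Lambda_L(\bar u)$ is non-empty and compact, and*
$$\max_{\lambda\in\Lambda_L(\bar u)}Q_2[\bar u,\lambda](v)\ge0\qquad\text{for all }v\in\mathcal C(\bar u).\tag{5.1}$$
*If (2.3) holds with some $\alpha>0$, then, with the same $\alpha$,*
$$\max_{\lambda\in\Lambda_L(\bar u)}Q_2[\bar u,\lambda](v)\ge\alpha\|v\|_2^2\qquad\text{for all }v\in\mathcal C(\bar u).\tag{5.2}$$

*Proof.* Adding a constant to $\ell$, we may assume that $J(\bar u)=0$. Let $N=\mathbb R_-\times\mathcal K_2$ and $e_0=(1,0,\dots,0)$. For $\xi=(\xi_0,\xi_E,\xi_I)\in\mathbb R^{1+n}$, define the residual $r(\xi)=(\xi_0^+,\xi_E,\xi_I^+)$, with positive parts taken componentwise. It vanishes exactly on $N$, and
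$$\nabla\big(\tfrac12|r|^2\big)=r,\qquad r(\xi)\cdot\xi\ge0,\qquad r(\xi)\cdot\zeta\le0\ \text{ for all }\zeta\in N.\tag{5.3}$$
Fix $v\in\mathcal C(\bar u)$ and let $v_k$ be given by Lemma 4.2. Since $\mathbb R^{1+n}$ is separable, we can choose $w_0=0,w_1,w_2,\dots$ in $\mathcal K_1-\bar u$ such that the vectors $Aw_j$ are dense in $A(\mathcal K_1-\bar u)$. From now on $k$ is large.

*First step: a least squares problem.* Consider the polytope
$$U_k:=\bar u+k^{-2}v_k+k^{-3}\operatorname{conv}\{w_0,\dots,w_k\}.$$
The convex set $\mathcal K_1-\bar u$ contains $0$, $v_k/k$ and the $w_j$, and $k^{-1}+k^{-3}\le1$. Hence $U_k\subseteq\mathcal K_1$. Since $\mathcal K_1$ is bounded, we have, uniformly for $u,u'\in U_k$,
$$\|u-\bar u\|_\infty=O(k^{-1}),\qquad\|u-\bar u\|_2=O(k^{-2}),\qquad\|u-u'\|_2=O(k^{-3}).\tag{5.4}$$

Let $u_k$ minimize $|r(F(u)+k^{-6}e_0)|^2$ over the compact set $U_k$, and put $r_k=r(F(u_k)+k^{-6}e_0)$. If $r_k$ were zero, $u_k$ would be feasible with $J(u_k)\le-k^{-6}$, contradicting the local optimality of $\bar u$. We may therefore set $\mu_k=r_k/|r_k|$. By (5.3) and the first order condition at $u_k$,
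$$\mu_k\cdot F(u_k)\ge-k^{-6},\qquad\mu_k\cdot A_{u_k}(u-u_k)\ge0\quad\text{for all }u\in U_k.$$
Adding these inequalities, and using (3.2) at $u_k$ together with (5.4), we obtain
$$\mu_k\cdot F(u)\ge-Ck^{-6}\qquad\text{for all }u\in U_k.\tag{5.5}$$

*Second step: passage to the limit.* Fix $j$ and take $u=\bar u+k^{-2}v_k+k^{-3}w_j$ in (5.5). We expand $F(u)$ at $\bar u$ by (3.1). The remainder is $O(k^{-5})$ by (5.4). Since $Av_k=Av$ and $B(v_k+w_j/k)\to B(v)$, we get
$$\mu_k\cdot\big(F(\bar u)+k^{-2}Av\big)+k^{-3}\mu_k\cdot Aw_j+\tfrac12k^{-4}\mu_k\cdot B(v)\ge o(k^{-4}).\tag{5.6}$$
Pass to a subsequence along which $\mu_k$ converges to a unit vector $\mu=(\lambda_0,\lambda)$. By the definition of $r$, we have $\lambda_0\ge0$ and $\lambda_I\ge0$. We now read (5.6) at three scales.

- Letting $k\to\infty$ gives $\lambda\cdot G(\bar u)\ge0$. Since $G(\bar u)\in\mathcal K_2$, this means that $\lambda\cdot G(\bar u)=0$.
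- By (4.3) we have $F(\bar u)+k^{-2}Av\in N$, so by (5.3) the first term of (5.6) is non-positive and can be dropped. Multiplying by $k^3$ and letting $k\to\infty$ gives $\mu\cdot Aw_j\ge0$ for every $j$. By density, $\mu\cdot Aw\ge0$ for all $w\in\mathcal K_1-\bar u$.
- Dropping the first term again, taking $j=0$ and multiplying by $k^4$ gives $\mu\cdot B(v)\ge0$ in the limit.

Thus $\mu$ is a non-zero generalized multiplier with $Q_2[\bar u,\mu](v)\ge0$. By Lemma 4.1 we have $\lambda_0>0$, so $\lambda/\lambda_0\in\Lambda_L(\bar u)$ and $Q_2[\bar u,\lambda/\lambda_0](v)\ge0$. The choice $v=0$ shows that $\Lambda_L(\bar u)$ is non-empty. This set is compact by Lemma 4.1, and $Q_2[\bar u,\lambda](v)$ is affine in $\lambda$, so the maximum is attained. This proves (5.1).

*Third step: quadratic growth.* Replace $\ell$ by $\ell-\frac\alpha2(u-\bar u(t,x))^2$. Assumption (H2) still holds, and by (2.3) $\bar u$ is still a weak local solution. The adjoint states at $\bar u$ and the map $A$ do not change, so neither do (RCQ), $\mathcal C(\bar u)$ and $\Lambda_L(\bar u)$. The value $Q_2[\bar u,\lambda](v)$ decreases by $\alpha\|v\|_2^2$. Hence (5.1) for the modified problem is (5.2). $\square$

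**Remark 5.2.** Condition (RCQ) is used only after the limit has been taken, through Lemma 4.1. Under (H1) and (H2) alone, the same proof shows that at a weak local solution every $v\in\mathcal C(\bar u)$ admits a non-zero generalized multiplier $\mu$ with $Q_2[\bar u,\mu](v)\ge0$.
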